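# Impulse Control of Diffusions: The Average Cost Case with General Adjustment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager who corrects an inventory by expediting and returning shipments often faces truckload fees, quantity discounts and limits on shipment size. We study an inventory that moves as a nondegenerate one-dimensional diffusion and can be adjusted in either direction. The adjustment cost is a lower semicontinuous function of the quantity, bounded away from zero and possibly infinite for some quantities. The holding cost is quasiconvex and, if the inventory range is unbounded, outgrows the drift and the variance. We identify exactly the adjustment costs for which a control band policy minimizes the long-run average cost in every such model. The criterion, which we call the covering condition, holds in particular for all costs that are nondecreasing in the size of the adjustment. When it holds, two equations with a unique solution determine an optimal band. When it fails, there is a model with linear holding cost, constant variance and bounded state-dependent drift in which no control band policy is optimal. For Brownian motion with a holding cost of at least linear growth and a fixed plus positive proportional cost for reductions, we also allow arbitrary constraints on order sizes, provided that surplus can be returned at once. An example shows that, unlike in the one-sided problem, some restriction on the adjustment cost is needed even for Brownian motion.

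*Subject classifications:* inventory/production: uncertainty, stochastic; probability: diffusion.

## 1. Introduction and Motivation

A plant that corrects its stock of a part by expediting and returning shipments seldom pays just one fixed charge and one unit price. Carriers bill by the truck, suppliers offer discounts or waive freight on large orders, and some quantities cannot be shipped at all. The plant would still like to use a control band policy: do nothing while the inventory lies between two trigger levels, and move it to a preset target when it reaches either one. We ask which tariffs make such a policy optimal in the long run.

Ormeci, Dai and Vande Vate (2008) proved that control band policies are average cost optimal for Brownian motion with linear holding cost and fixed plus proportional adjustment costs. Using Lagrangian relaxation, they showed that this remains true with an upper bound on the inventory or on the size of each adjustment. Their work builds on the discounted model of Harrison, Sellke and Taylor (1983). Dai and Yao (2013) allowed convex holding costs and backlogs, and Cao, Wang and Yao (2025) added drift control. Jack and Zervos (2006) treated one-dimensional diffusions, under hypotheses on the coefficients that differ from ours. In all of these two-sided models the adjustment cost is fixed plus proportional.

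Much more is known when the inventory can only be increased. Yao, Chao and Wu (2015) studied concave ordering costs. He, Yao and Zhang (2017) showed that an $(s,S)$ policy is optimal for Brownian demand under a nearly arbitrary bounded, lower semicontinuous setup cost, monotone or not. Helmes, Stockbridge and Zhu (2017, 2018) and Wei and Yao (2020) obtained results of this kind for diffusions. These results suggest that the shape of the adjustment cost should not matter in the two-sided problem either.

We show that it does matter. If a large order is much cheaper than a small one, the controller may overshoot the band, wait outside it, and come back with a second adjustment. Our covering condition limits this incentive. Roughly, it says that enlarging an adjustment never saves more than the price of the cheapest adjustment in the opposite direction. Under the standing assumptions of §2, we prove that the condition makes a control band policy optimal for every diffusion, every quasiconvex holding cost and every interval of admissible inventory levels (Theorem 1). We also prove that no weaker condition on the adjustment cost does so (Theorem 2).

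Theorem 1 contains the optimality of control bands in Theorems 1 and 2 of Ormeci et al. (2008) and in the impulse control model of Dai and Yao (2013). It adds truckload fees, concave and convex tariffs, and moderate shipping discounts. To our knowledge it is new even for Brownian motion with linear holding cost. The counterexamples in Theorem 2 use a state-dependent drift, so we give two further results for constant drift in §7.

Our method has several sources. The lower bound approach is that of Harrison et al. (1983) and Ormeci et al. (2008). As He et al. (2017) and Helmes et al. (2017) do for one-sided problems, we avoid smooth pasting by first minimizing an explicit cost formula. Test functions with kinks appear in Xu, Yao and Zhang (2019). Saarinen (2026) gives necessary and sufficient conditions for a different question, the optimality of barrier policies in one-sided singular control. The new elements here are the covering condition, the truncation of the relative value function that it permits, and the counterexamples.

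We describe the model and state the two main theorems in §2. A lower bound on the cost of all policies is given in §3, and control band policies are evaluated in §4. We prove Theorem 1 in §5 and Theorem 2 in §6. In §7 we turn to Brownian motion with batch and minimum order constraints, and §8 lists what remains open.

## 2. Impulse Control of a Diffusion

The inventory must stay in a closed interval $I\subseteq\mathbb R$ with nonempty interior. The drift $\mu$, the volatility $\sigma$, the holding cost $h$ and the adjustment cost $\phi$ satisfy the following assumptions.

**(A1)** The functions $\mu:I\to\mathbb R$ and $\sigma:I\to(0,\infty)$ are Borel, and $\mu$, $\sigma$ and $1/\sigma$ are bounded on bounded sets.

**(A2)** The function $h:I\to[0,\infty)$ is quasiconvex; that is, each set $\{h<g\}$ is an interval. If $I$ is unbounded, then $h(x)/(1+|\mu(x)|+\sigma^2(x))\to\infty$ as $|x|\to\infty$ in $I$.

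**(A3)** The function $\phi:\mathbb R\setminus\{0\}\to(0,\infty]$ is lower semicontinuous, and
$$K=\inf_{\xi>0}\phi(\xi)\qquad\text{and}\qquad L=\inf_{\xi<0}\phi(\xi)$$
are positive and finite.

Setting $\phi(\xi)=\infty$ forbids adjustments of size $\xi$.

We use the weak formulation. A policy $\pi$ with initial state $x\in I$ consists of a filtered probability space with a standard Brownian motion $W$, stopping times $0\le T_1\le T_2\le\cdots$ tending to infinity, nonzero $\mathcal F_{T_n}$-measurable adjustments $\xi_n$, and an adapted right-continuous process $Z$ with
$$Z_t=x+\int_0^t\mu(Z_u)\,du+\int_0^t\sigma(Z_u)\,dW_u+\sum_{T_n\le t}\xi_n\ \in I\qquad\text{for all }t\ge0 .$$
Several adjustments may be made at the same time. Each is charged separately, and only their net result must lie in $I$. The cost up to time $T$ and the average cost are
$$C_T=\int_0^Th(Z_t)\,dt+\sum_{T_n\le T}\phi(\xi_n),\qquad \mathrm{AC}(x,\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_x[C_T].$$

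A *control band policy* $\{a,q,Q,b\}$ has parameters in $I$ with
$$a<q\le b,\qquad a\le Q<b,\qquad (q,Q)\ne(b,a).$$
Whenever the inventory is at $a$, the policy raises it to $q$ by one adjustment. Whenever it is at $b$, the policy lowers it to $Q$ by one adjustment. An initial state outside $[a,b]$ is first moved into $[a,b]$ by finitely many adjustments at time zero. We write $\mathrm{AC}(a,q,Q,b)$ for the average cost from an initial state in $[a,b]$.

A *cover* of a number $\zeta>0$ is a finite list $\zeta_1,\dots,\zeta_n\in(0,\zeta]$ with $\sum_i\zeta_i\ge\zeta$.

**Definition.** The cost $\phi$ satisfies the *covering condition* if both of the following hold whenever $0<\zeta<\xi$.

- **(C+)** Some cover of $\zeta$ has $\sum_i\phi(\zeta_i)\le\phi(\xi)+L$.
- **(C−)** Some cover of $\zeta$ has $\sum_i\phi(-\zeta_i)\le\phi(-\xi)+K$.

Call $\phi$ *monotone* if $\phi(\xi)$ and $\phi(-\xi)$ are nondecreasing in $\xi>0$. A monotone cost satisfies the covering condition, with the cover consisting of $\zeta$ alone.

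For a cost that is not monotone, suppose that a freight charge $F>0$ is waived on orders of at least $\xi_0$:
$$\phi(\xi)=K_0+k\xi+F1_{\{\xi<\xi_0\}}\quad(\xi>0),\qquad K_0>0,\ k\ge0,$$
and that $\phi(-\xi)$ is nondecreasing. The covering condition then holds if and only if $F\le L$. Indeed, $\phi(\zeta)\le\phi(\xi)+F$ for $\zeta<\xi$, while every cover of $\zeta<\xi_0$ costs at least $K_0+k\zeta+F$, which tends to $\phi(\xi_0)+F$ as $\zeta\uparrow\xi_0$.

To state the optimality conditions, let $\Gamma f=\frac12\sigma^2f''+\mu f'$. Fix $x_0\in I$ and define the scale function $s$ and the speed measure $m$ by
$$s'(x)=\exp\Big(-\int_{x_0}^x\frac{2\mu(t)}{\sigma^2(t)}\,dt\Big),\qquad m(dx)=\frac{2\,dx}{\sigma^2(x)s'(x)} .$$
For $g\in\mathbb R$ and $z\in I$, the function
$$V_{g,z}(x)=\int_z^xs'(y)\int_z^y\big(g-h(t)\big)\,m(dt)\,dy \tag{1}$$
is the solution of the Poisson equation
$$\Gamma V+h=g\quad\text{a.e. on }I \tag{2}$$
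with $V(z)=V'(z)=0$. Solutions of (2) are always understood to have a locally absolutely continuous derivative. Given a solution $V$, the *gain* of a move $x\to y$ between distinct points of $I$ is
$$G(x,y)=V(x)-V(y)-\phi(y-x).$$

We call the pair $(g,z)$ *regular* if there are points $z_-<z<z_+$ in $I$ such that $V=V_{g,z}$ satisfies
$$V(z_-)=K,\qquad V(z_+)=L,\qquad 0\le V<K\ \text{ on }(z_-,z],\qquad 0\le V<L\ \text{ on }[z,z_+).$$
These points are then unique. An upward move $x\to y$ is *short* if $y<z_+$. A downward move $x\to y$ is *short* if $y>z_-$.

**Theorem 1.** *Assume (A1)–(A3) and the covering condition. Then there is exactly one regular pair $(g^*,z^*)$ for which*
$$\max\{G(x,y):x,y\in I,\ x<y<z_+\}=0, \tag{3}$$
$$\max\{G(x,y):x,y\in I,\ z_-<y<x\}=0, \tag{4}$$
*with both maxima attained. Let $(a,q)$ attain (3) and let $(b,Q)$ attain (4). Then $a<q<b$ and $a<Q<b$, and the control band policy $\{a,q,Q,b\}$ is optimal for every initial state, with average cost $g^*$. If $\phi$ is monotone, the maximizers can be chosen with $q\le z^*\le Q$.*

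**Theorem 2.** *Let $\phi$ satisfy (A3) but not (C+). Fix any constants $\sigma>0$ and $c>0$, and let $I=[0,\infty)$ and $h(x)=cx$. Then there is a bounded Borel drift $\mu$ for which, from every initial state, some policy has average cost strictly below the infimum over all control band policies. If instead (C−) fails, the same is true with $I=(-\infty,0]$ and $h(x)=-cx$.*

Thus a cost satisfying (A3) admits an optimal control band policy in every model satisfying (A1) and (A2) if and only if it satisfies the covering condition.

The reflection $x\mapsto-x$ preserves our assumptions and exchanges upward with downward moves, $K$ with $L$, and (C+) with (C−). We use it without further comment to obtain mirror images of statements.

## 3. Lower Bound

The following form of the standard lower bound allows convex kinks.

**Proposition 1.** *Let $f:\mathbb R\to\mathbb R$ be bounded. Suppose that the restriction of $f$ to $I$ is continuous and that its derivative vanishes outside a bounded set and is absolutely continuous apart from finitely many upward jumps. Suppose also that*
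$$\Gamma f+h\ge g\quad\text{a.e. on }I, \tag{5}$$
$$f(x)-f(y)\le\phi(y-x)\quad\text{for all real }x\ne y. \tag{6}$$
*Then $\mathbb E_x[C_T]\ge gT-2\sup|f|$ for every policy, every $x\in I$ and every $T$. In particular, $\mathrm{AC}(x,\pi)\ge g$.*

*Proof.* Extend $f|_I$ affinely beyond the finite endpoints of $I$, matching the one-sided derivatives there. The extension is a difference of convex functions, and its second derivative is $f''(x)\,dx$ plus finitely many nonnegative point masses. Both $Z_t$ and $Z_{t-}$ lie in $I$, where we put $Z_{0-}=x$. The Meyer–Itô formula and the occupation time formula (Protter 2005, Theorem IV.70 and its corollaries) give
$$f(Z_T)-f(x)\ge\int_0^T\Gamma f(Z_t)\,dt+\int_0^T(\sigma f')(Z_t)\,dW_t+\sum_{0\le t\le T}\big(f(Z_t)-f(Z_{t-})\big).$$
Because $\sigma>0$, the process spends no time in Lebesgue null sets. By (5), the first integral is therefore at least $gT-\int_0^Th(Z_t)\,dt$. The stochastic integral has a bounded integrand and so has mean zero. Applying (6) to each adjustment in turn shows that the sum is at least $-\sum_{T_n\le T}\phi(\xi_n)$. Rearranging and taking expectations completes the proof. □

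The proof uses no property of $\phi$ other than (6) and nonnegativity.

## 4. Control Band Policies

Fix a control band policy $\{a,q,Q,b\}$. Let $\Delta_+=s(q)-s(a)$ and $\Delta_-=s(b)-s(Q)$, and define
$$p(x)=\min\Big\{1,\frac{s(x)-s(a)}{\Delta_+}\Big\}-\max\Big\{0,\frac{s(x)-s(Q)}{\Delta_-}\Big\},\qquad a\le x\le b .$$
The function $p$ is concave as a function of $s(x)$ and vanishes at $a$ and $b$. It is not identically zero, because $(q,Q)\ne(b,a)$. Hence $p>0$ on $(a,b)$.

**Proposition 2.** *The average cost of the policy is*
$$\mathrm{AC}(a,q,Q,b)=\frac{\int_a^bhp\,dm+\phi(q-a)/\Delta_++\phi(Q-b)/\Delta_-}{\int_a^bp\,dm}. \tag{7}$$
*Suppose that this cost is finite. Then for every $g$ and every solution $V$ of (2),*
$$\big(g-\mathrm{AC}(a,q,Q,b)\big)\int_a^bp\,dm=\frac{G(a,q)}{\Delta_+}+\frac{G(b,Q)}{\Delta_-}. \tag{8}$$
*For $g=\mathrm{AC}(a,q,Q,b)$, some solution of (2) has $G(a,q)=G(b,Q)=0$.*

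*Proof.* Under (A1), the diffusion stopped on leaving $(a,b)$ exists and is unique in law. It leaves in finite expected time, through either end with positive probability (Karatzas and Shreve 1991, §5.5). The controlled process is a concatenation of independent copies of it, started from those of $q$ and $Q$ that lie in $(a,b)$. So the policy is well defined. If either adjustment cost is infinite, both sides of (7) are infinite. Assume that both are finite.

Let $V$ solve (2) and put $F=V'/s'$, so that $dF=(g-h)\,dm$. Integration by parts gives
$$\frac{V(a)-V(q)}{\Delta_+}+\frac{V(b)-V(Q)}{\Delta_-}=-\int_a^bF\,dp=\int_a^b(g-h)p\,dm .$$
This is (8) with the right side of (7) in place of $\mathrm{AC}(a,q,Q,b)$.

Now let $g$ equal the right side of (7). By adding a multiple of $s$ to $V$ we can arrange that $G(a,q)=0$, and the identity just proved gives $G(b,Q)=0$. Itô's formula then yields
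$$C_T=gT+V(x)-V(Z_T)+\int_0^T(\sigma V')(Z_t)\,dW_t .$$
Since $Z$ stays in $[a,b]$, we have $\mathbb E_x[C_T]=gT+O(1)$. This proves (7), and hence (8). □

We call the solution in the last sentence of Proposition 2 a *relative value function* of the policy.

## 5. Optimal Policy Parameters

Throughout this section we assume (A1)–(A3) and the covering condition. Lemmas 1–3 describe regular pairs. Lemmas 4 and 5 produce a best control band policy. Lemma 6 truncates its relative value function to obtain a function to which Proposition 1 applies.

Applying the covering condition with $\phi(\xi)<\infty$, or with $\phi(-\xi)<\infty$, shows that there are arbitrarily small adjustments of finite cost in each direction. Hence some control band policy has finite cost, and any band can be entered from any initial state at finite cost.

**Lemma 1.** *Let $(g,z)$ be regular and let $V=V_{g,z}$.*

(a) *We have $h(z)<g$. There are $\ell\in[\inf I,z_-]$ and $r\in[z_+,\sup I]$, possibly infinite, such that $V$ is nondecreasing to the left of $\ell$, decreasing on $(\ell,z)$, increasing on $(z,r)$, and nonincreasing to the right of $r$. Moreover, $h\ge g$ on $I\setminus[\ell,r]$.*

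(b) *If a short upward move $a\to q$ has nonnegative gain, then $a\le z_-$ and $V(a)\ge K$. If a short downward move $b\to Q$ has nonnegative gain, then $b\ge z_+$ and $V(b)\ge L$.*

(c) *Two moves as in (b) form a control band policy with $a<q<b$ and $a<Q<b$. Its average cost is at most $g$, with equality if and only if both gains are zero.*

*Proof.* (a) The derivative $V'$ has the sign of $F(x)=\int_z^x(g-h)\,dm$. Since $V(z_\pm)>0$, there are points on both sides of $z$ at which $h<g$. So $z$ is interior to the interval $J=\{h<g\}$. The function $F$ vanishes at $z$, increases strictly on $J$, and is nonincreasing on each side of $J$. Take
$$r=\sup\{x>z:F(x)>0\},\qquad \ell=\inf\{x<z:F(x)<0\}.$$
The stated monotonicity follows, and $J\subseteq[\ell,r]$. If $r<z_+$, then $V(z_+)\le V(r)<L$, which is false. Thus $r\ge z_+$, and likewise $\ell\le z_-$.

(b) We have $V(a)\ge V(q)+K$. Since $V$ is nondecreasing to the left of $\ell$, it follows that $q>\ell$. So $q\in(\ell,z_+)$, which gives $V(q)\ge0$ and $V(a)\ge K$. Since $V$ increases on $[z,z_+]$, we have $a<z$, and then $V(a)\ge K$ forces $a\le z_-$. The second statement is the mirror image.

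(c) By (b), $a\le z_-<Q$ and $q<z_+\le b$. Now apply (8). □

The next lemma is where the covering condition does its work.

**Lemma 2.** *Let $(g,z)$ be regular. Let $x,y\in I$ satisfy $\ell\le x<y\le z$, and let $\xi\ge y-x$. If*
$$V(x)-V(y)\ge\phi(\xi)+L, \tag{9}$$
*then some short upward move has nonnegative gain. If (9) is strict, then some short upward move has positive gain.*

*Proof.* There is a cover $\zeta_1,\dots,\zeta_n$ of $y-x$ with $\sum_i\phi(\zeta_i)\le\phi(\xi)+L$. This is (C+) if $\xi>y-x$, and is trivial if $\xi=y-x$. Choose intervals $[x_i,y_i]\subseteq[x,y]$ of lengths $\zeta_i$ whose union is $[x,y]$. Each move $x_i\to y_i$ is short. Because $V'\le0$ on $[x,y]$,
$$\sum_iG(x_i,y_i)\ge V(x)-V(y)-\phi(\xi)-L .$$
Both claims follow. □

**Lemma 3.** *Suppose that $\sup I=\infty$, and fix $\bar g\in\mathbb R$. There are $N\in I$ and $\eta>0$ such that every regular pair $(g,z)$ with $g\le\bar g$ has at least one of the following properties:*

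(i) *the move $N+\eta\to N$ is short and has positive gain;*

(ii) *$V_{g,z}'\le-1$ on $[N+\eta+1,\infty)$.*

*Proof.* Choose $\eta$ with $\phi(-\eta)<\infty$ and put $B=1+\phi(-\eta)/\eta$. By (A2), there is an $N$ such that $h-\bar g\ge B(1+|\mu|+\sigma^2)$ on $[N,\infty)$. Since $h(z)<g$, we have $z<N$. If $V'\ge B$ on $[N,N+\eta]$, then (i) holds.

Otherwise $V'(t_0)<B$ for some $t_0\in[N,N+\eta]$. At almost every $x\ge N$ with $|V'(x)|\le B$,
$$V''=\frac{2(g-h-\mu V')}{\sigma^2}\le-2B .$$
Hence the truncation of $V'$ to $[-B,B]$ is nonincreasing on $[N,\infty)$, and it falls at rate at least $2B$ while it lies in $(-B,B)$. It therefore equals $-B$ from $t_0+1$ on, which gives (ii). □

**Lemma 4.** *Let a control band policy have finite average cost $g$. Then there is a regular pair $(g,z)$ for which some short upward move and some short downward move have nonnegative gain.*

*Proof.* Let $V$ be a relative value function of the policy $\{a,q,Q,b\}$, and let $z$ minimize $V$ over $[a,b]$. We have $V(a)\ge V(q)+K$ and $V(b)\ge V(Q)+L$. So $z\in(a,b)$ and $V'(z)=0$. After subtracting a constant, $V=V_{g,z}$. Now $V\ge0$ on $[a,b]$, $V(a)\ge K$ and $V(b)\ge L$. Thus $(g,z)$ is regular, with $a\le z_-$ and $z_+\le b$.

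If $q<z_+$, the move $a\to q$ is short and has zero gain. Suppose instead that $z_+\le q\le b$. By Lemma 1(a), $V(q)\ge\min\{V(z_+),V(b)\}\ge L$. With $x=\max\{a,\ell\}$ we get
$$V(x)-V(z)\ge V(a)=\phi(q-a)+V(q)\ge\phi(q-a)+L .$$
Lemma 2, with $y=z$ and $\xi=q-a$, gives the required upward move. The downward move is obtained in the same way. □

Let $g^*$ be the infimum of the average costs of all control band policies. It is finite.

**Lemma 5.** *Some control band policy has average cost $g^*$.*

*Proof.* Take control band policies with costs $g_n\to g^*$ and $g_n\le\bar g=g^*+1$. Lemma 4 gives regular pairs $(g_n,z_n)$ and short moves $a_n\to q_n$ (upward) and $b_n\to Q_n$ (downward) with nonnegative gains for $V_n=V_{g_n,z_n}$. The points $z_n$ lie in the bounded set $\{h<\bar g\}$. Along a subsequence $z_n\to z$, and by (1), $V_n\to V=V_{g^*,z}$ uniformly on bounded sets.

We may assume that $(b_n)$ is bounded above. This is clear if $\sup I<\infty$. Otherwise apply Lemma 3. For those $n$ with property (i), replace the downward move by $N+\eta\to N$. For the remaining $n$, property (ii) and the inequality $V_n(b_n)\ge L$ from Lemma 1(b) give
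$$b_n\le N+\eta+1+\sup_j|V_j(N+\eta+1)| .$$
In the same way we may assume that $(a_n)$ is bounded below.

By Lemma 1(c), $q_n$ and $Q_n$ lie in $(a_n,b_n)$. Pass to a subsequence along which $(a_n,q_n,Q_n,b_n)\to(a,q,Q,b)$. Then $q,Q\in[a,b]$, $V(a)-V(q)\ge K$ and $V(b)-V(Q)\ge L$. These inequalities imply $a<q$, $Q<b$ and $(q,Q)\ne(b,a)$, so the limit is a control band policy. Since $\phi$ is lower semicontinuous, both of its moves have nonnegative gain for $V$. By (8), its cost is at most $g^*$. □

**Lemma 6.** *Let $(g,z)$ be regular, and suppose that no short move has positive gain. Then some function $f$ satisfies the hypotheses of Proposition 1 with this $g$.*

*Proof.* Write $V=V_{g,z}$. If $\sup I=\infty$, then (ii) of Lemma 3 must hold, so $r<\infty$ and $V(x)\to-\infty$ as $x\to\infty$. The mirror image holds on the left. Thus $\ell$ and $r$ are finite in all cases. Put
$$c_-=\max\{K,\,V(\ell)-L\},\qquad c_+=\max\{L,\,V(r)-K\},$$
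and note that $c_-\le V(\ell)$ and $c_+\le V(r)$. With the convention that $V=-\infty$ outside $I$, define
$$f(x)=\begin{cases}\max\{V(x),c_-\},&x<\ell,\\ V(x),&\ell\le x\le r,\\ \max\{V(x),c_+\},&x>r.\end{cases}$$

The function $f$ is bounded and nonnegative, and it has the monotonicity described in Lemma 1(a). On $I$, it equals $V$ on a compact interval containing $[\ell,r]$ and is constant on each side of that interval. Its derivative can jump only upward. Since $h\ge g$ outside $[\ell,r]$, inequality (5) holds. We also have
$$f\ge L\ \text{ on }[z_+,\infty),\qquad V(r)-K\le f\le V(r)\ \text{ on }[r,\infty). \tag{10}$$

We verify (6) for $x<y$; the case $x>y$ is the mirror image. Recall that $\phi(y-x)\ge K$.

*Case 1: $y\le\ell$ or $f(x)\le K$.* Then $f(x)-f(y)\le K$, because $f$ is nondecreasing on $(-\infty,\ell]$ and is nonnegative.

*Case 2: $x\ge z$.* If $y\le r$, then $f(x)\le f(y)$. If $y>r$, then $f(x)\le V(r)\le f(y)+K$ by (10).

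In the remaining cases $x<z$, $y>\ell$ and $f(x)>K$. Put $x'=\max\{x,\ell\}$ and $y'=\min\{y,z\}$. Then $\ell\le x'<y'\le z$ and $y'-x'\le y-x$. No short move has positive gain, so Lemma 2 gives
$$V(x')-V(y')\le\phi(y-x)+L. \tag{11}$$

*Case 3: $y\ge z_+$.* Here $y'=z$. By (11) and (10),
$$f(x)\le V(x')\le\phi(y-x)+L\le\phi(y-x)+f(y).$$

*Case 4: $\ell<y<z_+$.* Here $f(y)=V(y)\ge V(y')$. If $f(x)=V(x)$, then $x\to y$ is a short move, and (6) says that its gain is not positive. Otherwise $x<\ell$ and $f(x)=c_-$. Since $f(x)>K$, this means $f(x)=V(\ell)-L=V(x')-L$, and (6) follows from (11). □

**Proof of Theorem 1.** By Lemmas 5 and 4, there is a regular pair $(g^*,z^*)$ with a short move of nonnegative gain in each direction. If any short move had positive gain, Lemma 1(c) would give a control band policy with cost below $g^*$. Therefore (3) and (4) hold.

Now let $(g,z)$ be any regular pair satisfying (3) and (4). By Lemma 1(c), any maximizers form a control band policy with the stated ordering and with average cost $g$. By Lemma 6 and Proposition 1, no policy has a lower average cost. So this policy is optimal and $g=g^*$.

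To prove uniqueness, suppose that $(g^*,z)$ and $(g^*,\tilde z)$ are regular and satisfy (3) and (4), with $z<\tilde z$. Let $V$ and $\tilde V$ be the corresponding functions. By Lemma 1(a) and quasiconvexity, $h<g^*$ on $[z,\tilde z]$. So $A=\int_z^{\tilde z}(g^*-h)\,dm$ and $V(\tilde z)$ are positive, and
$$\tilde V(x)=V(x)-V(\tilde z)-A\big(s(x)-s(\tilde z)\big).$$
In particular $V(\tilde z_+)\ge\tilde V(\tilde z_+)=L$, so $z_+\le\tilde z_+$. A move $a\to q$ attaining (3) for $V$ is therefore also short for $\tilde V$. Its gain for $\tilde V$ is $A(s(q)-s(a))>0$, a contradiction.

Finally, let $\phi$ be monotone. If $(a,q)$ attains (3) and $q>z^*$, then $G(a,z^*)\ge G(a,q)$, so $(a,z^*)$ also attains (3). In the same way we can take $Q\ge z^*$. □

For Brownian motion without backlogs, the three-parameter form of the policy survives.

**Corollary 1.** *Let $\mu$ and $\sigma$ be constant, and let $I=[0,M]$ or $I=[0,\infty)$. Let $h\ge0$ be nondecreasing, with $h(x)\to\infty$ in the second case. Let $\phi$ be monotone and satisfy (A3). Then a control band policy $\{0,q,Q,b\}$ with $0<q\le Q<b$ is optimal.*

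*Proof.* Take maximizers in Theorem 1 with $q\le z^*\le Q$. For $0\le x\le z^*$,
$$V'(x)=-\frac2{\sigma^2}\int_0^{z^*-x}\big(g^*-h(x+t)\big)e^{2\mu t/\sigma^2}\,dt .$$
The integrand is positive and nonincreasing in $x$, so $V'$ is nondecreasing on $[0,z^*]$. Hence $G(0,q-a)\ge G(a,q)$, and $(0,q-a)$ also attains (3). □

The models of Ormeci et al. (2008), with the bounds on inventory and on adjustments imposed separately or together, are the case of linear $h$ and
$$\phi(\xi)=\begin{cases}K+k\xi,&0<\xi\le u,\\ L-l\xi,&-d\le\xi<0,\\ \infty,&\text{otherwise.}\end{cases}$$

## 6. Necessity of the Covering Condition

When (C+) fails, a large order followed by a cheap reduction costs less than any way of crossing an interval $[0,\zeta]$ with smaller orders. We choose the drift so that the inventory must repeatedly be carried across this interval. Just above $\zeta$ we place a region where the inventory lingers at a high holding cost. A band wide enough to contain the large order contains this region, whereas a general policy can jump over it.

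**Proof of Theorem 2.** By reflection it suffices to treat the failure of (C+). Fix $0<\zeta<\xi$ such that every cover of $\zeta$ costs more than $\phi(\xi)+L$. In particular, $\phi(\xi)<\infty$.

*Step 1: A test function.* There is an $\varepsilon\in(0,\zeta)$ such that every finite list of sizes in $(0,\zeta+\varepsilon]$ with sum at least $\zeta-\varepsilon$ has total cost at least $\phi(\xi)+L+\varepsilon$. If not, take a violating list for each $\varepsilon=1/j$. These lists have at most $(\phi(\xi)+L+1)/K$ entries, so along a subsequence they have the same length and converge entrywise. Discard the entries with limit zero. What remains is a cover of $\zeta$, and by lower semicontinuity it costs at most $\phi(\xi)+L$. This is a contradiction.

Put $\rho=\zeta+\varepsilon$ and $P=\phi(\xi)+L+\varepsilon$. Let $H_0(t)=0$ for $t\le0$, and
$$H_0(t)=\min\Big\{P,\ \inf\Big\{\sum_i\phi(\zeta_i):0<\zeta_i\le\rho,\ \sum_i\zeta_i\ge t\Big\}\Big\},\qquad t>0 .$$
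Then $H_0$ is nondecreasing, equals $P$ on $[\zeta-\varepsilon,\infty)$, and satisfies
$$H_0(t+y)-H_0(t)\le\phi(y),\qquad t\in\mathbb R,\ 0<y\le\rho. \tag{12}$$
Let $H_1$ be the convolution of $H_0$ with a smooth probability density supported in $[0,\varepsilon]$. Then $H_1(0)=0$ and $H_1(\zeta)=P$. For small $\theta>0$, the smooth function
$$H(t)=(1-\theta)H_1(t)+\theta Kt/\rho$$
satisfies (12) and has $H'>0$, $H(0)=0$ and $H(\zeta)>\phi(\xi)+L$.

For a positive integer $n$, define
$$v(x)=\min\Big\{H'(x),\ \frac{c(\zeta-x)^2}{\sigma^2}+n\Big(\zeta-\frac1n-x\Big)^+\Big\},\qquad 0\le x\le\zeta,$$
and let $v=0$ elsewhere. On $[0,\zeta]$ the function $v$ is Lipschitz. It is positive on $[0,\zeta)$ and equals $c(\zeta-x)^2/\sigma^2$ just below $\zeta$. By dominated convergence, we can fix $n$ so that $\int v>\phi(\xi)+L$. Let $f(x)=\int_x^\infty v(t)\,dt$. Since $0\le v\le H'$,
$$f(x)-f(x+y)\le\phi(y)\qquad\text{for all real }x\text{ and all }y\le\rho,\ y\ne0. \tag{13}$$
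By the definition of $L$, there is an $\eta>0$ with
$$f(0)>\phi(\xi)+\phi(-\eta). \tag{14}$$

*Step 2: The drift.* Put $g=c\zeta$. On $[0,\zeta)$ let
$$\mu(x)=\frac{cx-g-\frac12\sigma^2v'(x)}{v(x)},$$
with $\mu(x)=0$ where $v'$ does not exist. The numerator vanishes near $\zeta$, so $\mu$ is bounded. Whatever the drift on $[\zeta,\infty)$,
$$\Gamma f+h-g=(h-g)^+\quad\text{a.e. on }I. \tag{15}$$

Put $y^*=\zeta+\eta$. Choose $\delta>0$ with $\zeta+3\delta<\min\{\rho,\xi,y^*\}$, and let $t_j=\zeta+j\delta$. For a large number $N$, define the drift on $[\zeta,\infty)$ by
$$\frac{2\mu}{\sigma^2}=\begin{cases}-N&\text{on }[\zeta,t_1),\\ 2N&\text{on }[t_1,t_2),\\ -2N&\text{on }[t_2,t_3),\\ N&\text{on }[t_3,y^*),\\ -N&\text{on }[y^*,\infty).\end{cases}$$
Normalize $s$ by $s(0)=0$ and $s'(\zeta)=1$. Then $s$ and $m$ do not depend on $N$ on $[0,\zeta]$. Direct integration gives
$$s(t_1)-s(\zeta)=\frac{e^{N\delta}-1}N,\qquad s(t_2)-s(t_1)=s(t_3)-s(t_2)=\frac{\sinh N\delta}{N},$$
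$$m([\zeta,t_1])\le\frac2{\sigma^2N},\qquad m([t_1,t_2])=\frac{2\sinh N\delta}{\sigma^2N}.$$
In particular, $(s(t_3)-s(t_2))/s(t_3)\to1/4$ as $N\to\infty$.

*Step 3: For large $N$, every control band policy costs at least $g$.* A band with $b\le t_3$ uses no upward adjustment larger than $\rho$. Its cost is unchanged if we set $\phi=\infty$ on $(\rho,\infty)$. By (13), (15) and Proposition 1, that cost is at least $g$.

Now let $b>t_3$. If $a\ge\zeta$, then $h\ge g$ on the band and there is nothing to prove. If $a<\zeta$, let $p^*$ be the maximum of $p$ on $[a,\zeta]$. Since $p$ is concave in $s$ and $p(b)=0$, for $t\in[t_1,t_2]$ and large $N$ we have
$$p(t)\ge p^*\,\frac{s(b)-s(t_2)}{s(b)}\ge p^*\,\frac{s(t_3)-s(t_2)}{s(t_3)}\ge\frac{p^*}5 .$$
Therefore
$$\int_a^b(h-g)p\,dm\ge p^*\Big(\frac{c\delta}5\,m([t_1,t_2])-g\,m([0,\zeta])\Big).$$
The right side is nonnegative once $N$ exceeds a threshold that does not depend on the band. By (7), the band then costs at least $g$.

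*Step 4: For large $N$, some policy costs less than $g$.* The policy runs in cycles that begin at $\zeta$ and have two phases.

1. Wait until the time $\tau$ at which the inventory reaches $0$ or $t_1$.
2. Order $\xi$ and wait until the inventory reaches $y^*$, ordering $\xi$ again each time it reaches $t_3$ first. At $y^*$, adjust by $-\eta$, which returns the inventory to $\zeta$.

From any other initial state, begin with phase 2.

For phase 1, Itô's formula and (15) give
$$\mathbb E\int_0^\tau\big(h(Z_t)-g\big)\,dt=-f(0)\,\mathbb P(Z_\tau=0)+\mathbb E\int_0^\tau\big(h(Z_t)-g\big)^+dt .$$
Here $\mathbb P(Z_\tau=0)=1-s(\zeta)/s(t_1)\to1$ as $N\to\infty$. The expected time spent in $[\zeta,t_1]$ before $\tau$ is
$$\int_\zeta^{t_1}\frac{s(\zeta)\big(s(t_1)-s(t)\big)}{s(t_1)}\,m(dt)\le s(\zeta)\,m([\zeta,t_1])\to0 .$$
Hence $\mathbb E\int_0^\tau(h(Z_t)-g)\,dt\to-f(0)$.

Each wait in phase 2 starts at $\xi$, $\xi+t_1$ or $\xi+t_3$, all of which exceed $t_3$. During the wait, $Z$ is a Brownian motion with drift of magnitude $N\sigma^2/2$ toward $y^*$. The expected duration and expected holding cost of the wait are thus $O(1/N)$. The wait ends at $t_3$ with probability at most $e^{-N(\xi-t_3)}$. So the expected number of repeated orders tends to zero, and the expected cost of phase 2 tends to $\phi(\xi)+\phi(-\eta)$.

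It follows that
$$\mathbb E[\text{cycle cost}]-g\,\mathbb E[\text{cycle length}]\ \longrightarrow\ \phi(\xi)+\phi(-\eta)-f(0),$$
which is negative by (14). By the renewal reward theorem, the average cost is below $g$ for large $N$. Together with Step 3, this proves the theorem. □

## 7. Constrained Policies for Brownian Motion

A minimum order quantity or a fixed batch size violates the covering condition, because small orders are unavailable. For Brownian motion with a linear cost of reductions, Theorem 1 still solves the problem after a change of prices. Recall that only the net result of simultaneous adjustments must lie in $I$.

**Theorem 3.** *Let $\mu$ and $\sigma$ be constant and assume (A2) and (A3). If $I$ is unbounded, assume also that $\liminf_{|x|\to\infty}h(x)/|x|>0$. Let $\phi(-\eta)=L+l\eta$ for all $\eta>0$, where $l>0$, and impose no further condition on the upward cost. Then there is an optimal policy that follows a control band $\{a,q,Q,b\}$, except that the move from $a$ to $q$ may be made by a larger order followed at once by the return of the surplus.*

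*Proof.* Put $\tilde\phi(\xi)=\phi(\xi)+l\xi$, so that $\tilde\phi=L$ on $(-\infty,0)$. For $\zeta>0$ define
$$\psi(-\zeta)=L,\qquad\psi(\zeta)=\min\Big\{\tilde\phi(\zeta),\ L+\min_{\xi\ge\zeta}\tilde\phi(\xi)\Big\}.$$
Because $\tilde\phi$ is lower semicontinuous and tends to infinity as $\xi\to\infty$, the inner minimum is attained and is lower semicontinuous in $\zeta$. So $\psi$ satisfies (A3). It satisfies (C−) trivially. It satisfies (C+) because, for $0<\zeta<\xi$,
$$\psi(\zeta)\le L+\min_{\xi'\ge\xi}\tilde\phi(\xi')\le L+\psi(\xi).$$

Let $g^*$ and $\{a,q,Q,b\}$ be given by Theorem 1 for $\psi$. Every move of finite $\psi$-cost can be carried out at the same $\tilde\phi$-cost, either directly or by an order and a return. Let $\tilde C_T$ be the cost of a policy under $\tilde\phi$. Then
$$C_T=\tilde C_T-l\,(Z_T-x-\mu T-\sigma W_T). \tag{16}$$
So the band, carried out in this way, has average cost $g^*+l\mu$ under $\phi$.

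Now take any policy with finite average cost. Since $\psi\le\tilde\phi$, Lemma 6 and Proposition 1 give $\mathbb E_x[\tilde C_T]\ge g^*T-O(1)$. By the growth of $h$, we have $\int_0^T\mathbb E_x|Z_t|\,dt=O(T)$. So $\mathbb E_x|Z_T|$ is bounded along some sequence of times tending to infinity. Taking expectations in (16) along this sequence shows that the average cost is at least $g^*+l\mu$. □

The hypothesis on the downward cost cannot simply be dropped. A discount on a single quantity can destroy the optimality of bands, even if each of the two moves of a band may be any finite combination of simultaneous adjustments. Call such a policy a *compound band policy*.

**Proposition 3.** *Let $I=[0,\infty)$, $\mu=0$, $\sigma^2=2$ and $h(x)=6x$. Let $\phi(9)=16$ and $\phi(\xi)=\infty$ for all other $\xi>0$. Let $\phi(-6)=2$ and $\phi(\xi)=4$ for all other $\xi<0$. Then the best compound band policy has average cost $18$, and some policy has average cost below $18$.*

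*Proof.* Let $\bar\phi(\xi)$ be the least cost of a combination of adjustments with net effect $\xi$. Then $\bar\phi(9)=16$ and $\bar\phi(3)=18$, and $\bar\phi\ge20$ at all other positive arguments. Also $\bar\phi(-6)=2$, and $\bar\phi=4$ at all other negative arguments. We apply Proposition 2 to $\bar\phi$, with $s(x)=x$ and $m(dx)=dx$.

The function $V(x)=-x^3+9x^2-24x$ solves (2) with $g=18$. It falls from $V(0)=0$ to $V(2)=-20$, rises to $V(4)=-16$, and then falls, with $V(5)=-20$. Both moves of the band $\{0,3,2,4\}$ have zero gain, so that band costs $18$. Now consider any band.

*Case 1: $b\ge9$.* The function $p$ is concave on $[a,b]$, so the probability density proportional to it has mean at least $(2a+b)/3\ge3$. By (7), the cost is at least $18$.

*Case 2: $b<9$ and $q\le5$.* We have $V(a)-V(q)\le20$. If $q-a=3$, then $a\le2$ and
$$V(a)-V(q)=9\big(a-\tfrac32\big)^2-\tfrac94\le18 .$$
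So $G(a,q)\le0$. Next, $V(b)-V(Q)\le4$. If $b-Q=6$, then $V(b)-V(Q)=-36-18Q^2<0$. So $G(b,Q)\le0$. By (8), the cost is at least $18$.

*Case 3: $b<9$ and $q>5$.* The function $U=\min\{V,-20\}$ is concave on $[0,\infty)$ and agrees with $V$ at $q$ and $b$. We have $V\le U+20$ everywhere and $V\le U+4$ on $[2,\infty)$. Also $q-a\ne9$, and $q-a=3$ forces $a>2$. Therefore $G(a,q)\le U(a)-U(q)$. Since $U\le V$, we also have $G(b,Q)\le U(b)-U(Q)$. As $a\le Q$ and $q\le b$, concavity gives
$$\frac{G(a,q)}{q-a}+\frac{G(b,Q)}{b-Q}\le\frac{U(b)-U(Q)}{b-Q}-\frac{U(q)-U(a)}{q-a}\le0 .$$
Again the cost is at least $18$.

To improve on $18$, let $\varepsilon=1/20$ and use the following cycle. At level $0$, order $9$ and wait until the inventory reaches $9-\varepsilon$ or $9+\varepsilon$. At $9-\varepsilon$, return $6$ units. At $9+\varepsilon$, reduce the inventory to $2$. Then, until the inventory next reaches $0$, reduce it to $2$ whenever it reaches $4$.

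The wait has mean duration $\varepsilon^2/2$. By symmetry, the expected integral of $h(Z_t)-18$ over it is $18\varepsilon^2$. The move $4\to2$ has zero gain. So by Itô's formula, the last part of the cycle, started at $y$, has expected cost equal to $V(y)$ plus $18$ times its expected duration. Hence
$$\begin{aligned}\mathbb E[\text{cycle cost}]-18\,\mathbb E[\text{cycle length}]&=16+18\varepsilon^2+\tfrac12\big(2+V(3-\varepsilon)\big)+\tfrac12\big(4+V(2)\big)\\&=18\varepsilon^2-\tfrac12(3\varepsilon-\varepsilon^3)<0 .\end{aligned}$$
By the renewal reward theorem, the average cost is below $18$. □

## 8. Concluding Remarks

Among adjustment costs satisfying (A3), the covering condition picks out exactly those for which control band policies are average cost optimal in all diffusion models satisfying (A1) and (A2). Upper bounds on adjustments and other monotone tariffs never disturb the band structure. Discounts on large orders can, and for waived freight with a monotone cost of reductions, the threshold is the price of the cheapest reduction.

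Three questions remain. First, Theorem 2 chooses the drift to suit the cost. For constant drift, Theorems 1 and 3 give sufficient conditions and Proposition 3 shows that some condition is needed, but we do not have an exact criterion. Second, we have assumed that $K$ and $L$ are positive, which excludes singular control. Third, we have not treated discounted costs, for which the decisions taken outside the band also affect the objective.

## References

Cao, P., X. Wang, D. Yao. 2025. Optimal drift rate control and two-sided impulse control for a Brownian system with the long-run average criterion. *Adv. Appl. Probab.* **57** 271–304.

Dai, J. G., D. Yao. 2013. Brownian inventory models with convex holding cost, Part 1: Average-optimal controls. *Stochastic Systems* **3** 442–499.

Harrison, J. M., T. M. Sellke, A. J. Taylor. 1983. Impulse control of Brownian motion. *Math. Oper. Res.* **8** 454–466.

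He, S., D. Yao, H. Zhang. 2017. Optimal ordering policy for inventory systems with quantity-dependent setup costs. *Math. Oper. Res.* **42** 979–1006.

Helmes, K. L., R. H. Stockbridge, C. Zhu. 2017. Continuous inventory models of diffusion type: Long-term average cost criterion. *Ann. Appl. Probab.* **27** 1831–1885.

Helmes, K. L., R. H. Stockbridge, C. Zhu. 2018. A weak convergence approach to inventory control using a long-term average criterion. *Adv. Appl. Probab.* **50** 1032–1074.

Jack, A., M. Zervos. 2006. Impulse control of one-dimensional Itô diffusions with an expected and a pathwise ergodic criterion. *Appl. Math. Optim.* **54** 71–93.

Karatzas, I., S. E. Shreve. 1991. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York.

Ormeci, M., J. G. Dai, J. Vande Vate. 2008. Impulse control of Brownian motion: The constrained average cost case. *Oper. Res.* **56** 618–629.

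Protter, P. E. 2005. *Stochastic Integration and Differential Equations*, 2nd ed. Springer, Berlin.

Saarinen, H. 2026. Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739.

Wei, B., D. Yao. 2020. Ergodic inventory control with diffusion demand and general ordering costs. arXiv:2012.02912.

Xu, F., D. Yao, H. Zhang. 2019. Impulse control with discontinuous setup costs: Discounted cost criterion. arXiv:1911.05308.

Yao, D., X. Chao, J. Wu. 2015. Optimal control policy for a Brownian inventory system with concave ordering cost. *J. Appl. Probab.* **52** 909–925.
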